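# Effective Solomonoff Induction with a Drifting Clock, or: For Probabilistic Generators You Must Also Bound the Pauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solomonoff induction becomes effective if the predictor is told how many steps the generating program has taken when each bit arrives. For deterministic programs any upper bound on this number will do. We show that this fails for probabilistic programs under logarithmic loss. For every effective predictor there is a generator of independent biased bits which forces linear expected regret when it is paused according to a fixed recursive schedule. For nondecreasing $g$, some effective predictor has sublinear regret for all almost surely total generators and all pause schedules bounded by $g$ if and only if $g$ has a recursive bound.

We also determine the computational price of drift. Let $f$ be increasing, time-constructible and at least exponential, and let $L$ be nondecreasing and easy to compute. Suppose that clock reading and step count are within a fixed, sufficiently large number of applications of $f$ of each other. For predictors whose running time on the $n$th bit is bounded by $L(n)$ applications of $f$, the optimal regret after $N$ bits has order $\sum_{n\le N}L(n)^{-2}$, up to an additive constant depending on the generator. If this series converges, one effective predictor almost surely has bounded excess loss over Solomonoff's, even when the drift is chosen with knowledge of all coin tosses.

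## 1 Introduction

A learning system observes a stream of bits printed by an unknown program, the generator, and states a probability for each bit before seeing it. Solomonoff's predictor [15] does this almost as well as an observer who knows the generator: its excess logarithmic loss, or regret, stays below a constant proportional to the length of the program. By a diagonal argument going back to Putnam [12, 16], no effective predictor has this property.

Zimmermann and Cremers [18] locate the obstacle in the predictor's ignorance of time, and offer two remedies. Their generator-predictor theorem shows that a deterministic generator can be learned once a background theory supplies a provably total bound on its running time. They also observe that a weak theory suffices if the stream carries clock signals which count the generator's steps. They leave probabilistic generators open.

In both remedies the predictor reads a clock that is related to the generator's step count. In the first, the clock counts the observed bits and the relation is given by the bound. In the second, the clock is exact. A clock that is not built into the generator will in general drift, and this raises three questions:

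1. Is it enough that the clock reading is an upper bound on the time used by the observed run?
2. If not, how closely must the two time scales be coupled?
3. What does drift cost, in computation and in proof-theoretic strength?

For deterministic generators the answer to the first question is yes. For probabilistic generators it is no. Against any effective predictor there is a generator which, if merely suspended at predetermined steps, holds the predictor essentially to the success rate of a coin toss, although each bit agrees with a recursive sequence with probability $17/32$. The answer to the second question is that a recursive bound on the drift in *both* directions suffices, and that pauses up to a given nondecreasing bound can be tolerated only if this bound is itself recursively bounded.

For the third question we prove matching upper and lower bounds. Let the drift be a fixed, sufficiently large number of applications of a time-constructible function $f$ of at least exponential growth, and let the predictor afford $L(n)$ applications of $f$ for the $n$th bit. Up to additive constants, the optimal regret is then

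$$\Theta\Big(\sum_{n\le N}\frac1{L(n)^2}\Big).$$

In particular, no fixed iterate of the drift bound is enough. As in [18], "effective" means total recursive, and the predictor's own computation is not charged to the clock.

For deterministic sequences, the link between predictability and recursive time bounds goes back to Barzdin and Freivalds [1] and to Blum and Blum [4]. Computable substitutes for Solomonoff's predictor include the speed priors [14, 5] and Leshem's recent predictor [11], which competes with all primitive recursive forecasters. Efficient induction for probabilistic programs is possible under complexity assumptions, see [10] and the survey [7]. In these works the guarantees rest on a resource bound for the source or for the competing forecasters. Here the generator may be arbitrarily slow, and the predictor receives only distorted timing information about one run. This also differs from delayed feedback [6], since every bit is revealed before the next forecast. To our knowledge, neither the failure of one-sided bounds nor the rate above was known.

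The proofs use several older ideas. Mixtures with delayed activation of experts are standard, see e.g. [11]. Our smoothing kernel is a discrete relative of the densities with small Fisher information used by Bickel [2]. The lower bound combines Putnam's diagonalization with a chain of overlapping uncertainties, as in the coordinated attack problem [9] and the electronic mail game [13].

## 2 The Generator Space

### 2.1 Probabilistic Programs as Generators

A *generator* is a multitape Turing machine which in each step may toss one fair coin and print one bit on a write-only output tape. We identify it with its code $p$, of length $|p|$. The codes form a prefix-free set which is decidable in polynomial time, and $s$ steps of $p$ can be simulated in time polynomial in $|p|+s$.

A *run* is an infinite sequence of coin tosses. On a given run, $X_n$ is the $n$th printed bit and $G(n)$ is the step at which it is printed. The generator is *total* if it prints infinitely many bits with probability 1. We write $x_{1:n}=x_1\dots x_n$ and $x_{<n}=x_{1:n-1}$. The probability that the output begins with $x$ is $\mu_p(x)$.

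A *semimeasure* is a function $\nu\ge0$ on strings with $\nu(x0)+\nu(x1)\le\nu(x)\le1$. Examples are $\mu_p$ and Solomonoff's mixture $M=\sum_p2^{-|p|}\mu_p$.

### 2.2 Clocks

The *timestamp* $t_n$ is the number of clock signals received before the $n$th bit. Timestamps are natural numbers with $t_1\le t_2\le\cdots$. The clock is *exact* if $t_n=G(n)$. We denote the $k$th iterate of a function $f$ by $f^{(k)}$.

**Definition 1.** *A* scale *is a strictly increasing function $f:\mathbf N\to\mathbf N$ with $f(s)\ge s^2+2$ which is computable in $O(f(s))$ steps. It is* exponential *if also $f(s)\ge2^s$. For an integer $c\ge1$, timestamps are* $(f,c)$-coupled *to a run if, for every printed bit,*

$$G(n)\le f^{(c)}(t_n)\qquad\text{and}\qquad t_n\le f^{(c)}(G(n)).$$

Every recursive function $g$ is bounded by an exponential scale. If $T(i)$ is the time needed to compute $g(i)$, take

$$f(s)=\sum_{i\le s}\big(2^{i+1}+g(i)+T(i)\big).\tag{1}$$

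Coupled timestamps may depend on the whole run in any way. The lower bounds use only a very restricted kind of drift.

**Definition 2.** *A* pause clock *is a nondecreasing function $D:\mathbf N\to\mathbf N$. It assigns the timestamps $t_n=G(n)+D(G(n))$.*

Thus each step takes one tick, and before step $s$ the generator is suspended for $D(s)-D(s-1)$ further ticks. The schedule does not depend on the coin tosses. Since $s+D(s)$ is strictly increasing, an observer who knows $D$ can recover $G(n)$ from $t_n$.

## 3 Learning Systems

A learning system may revise its forecast after every clock signal. It is scored on the forecast that stands when the bit arrives.

**Definition 3.** *A* learning system *$\Lambda$ assigns to bits $x_{<n}$ and timestamps $t_{1:n}$ a rational probability distribution $\Lambda(\cdot\mid x_{<n},t_{1:n})$ on $\{0,1\}$. It is* effective *if it is total recursive. Its* loss *and, for a total generator, its* regret *are*

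$$\mathrm{Loss}_N=-\sum_{n\le N}\ln\Lambda(X_n\mid X_{<n},t_{1:n}),\qquad R_N=\mathbf E\,\mathrm{Loss}_N-H(X_{1:N}).$$

Here $H$ is entropy in nats, so $H(X_{1:N})$ is the expected loss of an observer who knows $\mu_p$ and sees the bits. Solomonoff's predictor has loss $-\ln M(X_{1:N})$ and hence regret at most $|p|\ln2$.

**Definition 4.** *A* budget *is a nondecreasing function $L$ from positive integers to positive integers, computable in $O(n+L(n))$ steps. A learning system is* $(f,L)$-bounded *if a multitape machine computes its $n$th forecast in $O(f^{(L(n))}(t_n+n))$ steps.*

Our learning systems are mixtures. Call a nonnegative rational function $Q(x_{1:n}\mid t_{1:n})$ a *table* if it equals 1 for $n=0$ and

$$\sum_bQ(x_{<n}b\mid t_{1:n})=Q(x_{<n}\mid t_{<n}).$$

The product of the forecasts of a learning system is a table. Conversely, a positive table defines a learning system by taking quotients.

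Let $Q_1,Q_2,\dots$ be infinitely many tables, the *experts*, with positive rational weights $\omega_i$ of sum at most 1. Suppose that for each $n$ all but finitely many of them equal $2^{-n}$ on all inputs of length $n$. Then

$$\xi=2^{-n}+\sum_i\omega_i(Q_i-2^{-n})=\Big(1-\sum_i\omega_i\Big)2^{-n}+\sum_i\omega_iQ_i\tag{2}$$

is a positive table, and the first expression is a finite sum. The associated learning system satisfies, for every $i$,

$$\mathrm{Loss}_N\le-\ln Q_i(X_{1:N}\mid t_{1:N})+\ln(1/\omega_i).\tag{3}$$

We first record what an exact clock and a one-sided bound provide. Part (a) is the observation of [18] on clock signals, stated for probabilistic generators.

**Proposition 1.** *For each of the following statements there is a learning system, computable in elementary time, which satisfies it for all total generators $p$ and all $N$.*

*(a) If the clock is exact, then $R_N\le|p|\ln2+\ln|p|$.*

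*(b) If always $t_n\ge G(n)$, then $\mathbf E\,\mathrm{Loss}_N\le2H(X_{1:N})+|p|\ln2+\ln|p|$.*

**Proof:** Use one expert of weight $2^{-|p|}$ for each $p$. It forecasts $1/2$ as long as $2^n<|p|$, which costs at most $\ln|p|$ in total, and whenever the rule below is undefined. Both rules need only the first $t_n$ steps of the runs of $p$, so the mixtures are elementary. By (3) it remains to bound the expert's loss in the other rounds.

For (a) the expert forecasts $\Pr(X_n=b\mid X_{<n}=x,\ G(n)=t_n)$. Its expected loss is $H(X_n\mid X_{<n},G(n))\le H(X_n\mid X_{<n})$.

For (b) let $m_b(t)=\Pr(X_{1:n}=xb,\ G(n)\le t)$ and $m_b=m_b(\infty)$. The expert forecasts $m_b(t_n)/(m_0(t_n)+m_1(t_n))$. A run with $X_{1:n}=x1$ and $G(n)=s\le t_n$ causes loss at most $\ln(1+m_0/m_1(s))$. Such runs have probability $m_1(s)-m_1(s-1)$. Summing over $s$ gives at most

$$\int_0^{m_1}\ln\Big(1+\frac{m_0}u\Big)du=(m_0+m_1)\ln(m_0+m_1)-m_0\ln m_0-m_1\ln m_1,$$

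which equals $\mu_p(x)H(X_n\mid X_{<n}=x)$. The runs with output $x0$ obey the same bound. Now sum over $x$ and $n$. □

For a deterministic generator the entropy vanishes, so (b) gives bounded loss under every pause clock. Section 6 shows that no effective system can replace the factor 2 by 1.

## 4 Clock-driven Learning Systems

With a drifting clock the predictor cannot condition on $G(n)$, which it does not know. Nor can it condition on $t_n$, which has no known law. We let it condition instead on an artificially blurred version of $G(n)$. If the blur is wide and smooth, it matters little whether it is centered at $G(n)$ or at $t_n$.

For integers $W\ge1$ and $k$ put

$$u_W(k)=\max(W-|k|,0),\qquad z_W=\sum_ku_W(k)^2=\frac{W(2W^2+1)}3,\qquad w_W(k)=\frac{u_W(k)^2}{z_W}.$$

So $w_W$ is a probability distribution supported on $|k|\le W-1$.

**Lemma 1.** *For $\delta\in\{-1,0,1\}$,*

$$\sum_kw_W(k-\delta)\ln\frac{w_W(k-\delta)}{w_{W+1}(k)}\le\frac{54}{W^2}.$$

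**Proof:** Only $|k|\le W$ matters. For these $k$ let $\alpha_k=u_W(k-\delta)$ and $\gamma_k=u_{W+1}(k)>0$. Then $0\le\gamma_k-\alpha_k\le2$. Using $\ln y\le y-1$ twice, we can bound the sum as follows:

$$\begin{aligned}
\ln\frac{z_{W+1}}{z_W}+\frac2{z_W}\sum_k\alpha_k^2\ln\frac{\alpha_k}{\gamma_k}
&\le\frac1{z_W}\sum_k\Big(\gamma_k^2-\alpha_k^2+\frac{2\alpha_k^2(\alpha_k-\gamma_k)}{\gamma_k}\Big)\\
&=\frac1{z_W}\sum_k(\gamma_k-\alpha_k)^2\,\frac{\gamma_k+2\alpha_k}{\gamma_k}\\
&\le\frac{12(2W+1)}{z_W}\le\frac{54}{W^2}.\qquad\square
\end{aligned}$$

Fix an exponential scale $f$ and a budget $L$. For each generator $p$ and integer $c\ge1$ we define an expert $Q_{p,c}$.

**Input:** bits $x_{1:N}$ and timestamps $t_{1:N}$.
**Output:** the number $Q_{p,c}(x_{1:N}\mid t_{1:N})$.

1. Define the *level* of a time $s$ by $\lambda(s)=\min\{k\ge0:s\le f^{(ck)}(0)\}$.
2. Put $W_n=\lfloor(L(n)-2)/(2c)\rfloor$. Call round $n$ *active* if $W_n\ge1$ and $2^n\ge|p|$, and *idle* otherwise.
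3. Consider the following experiment. Run $p$, and in each active round in which a bit is printed put $J_n=\lambda(G(n))+\eta_n$. The noise variables $\eta_n$ have laws $w_{W_n}$ and are independent of each other and of the run.
4. For a sequence $j$ of integers indexed by the active rounds, put
$$\pi_n(b\mid x_{<n},j)=\Pr\big(X_n=b\mid X_{<n}=x_{<n},\ J_m=j_m\text{ for all active }m\le n\big).$$
If $n$ is idle or the condition has probability 0, put $\pi_n=1/2$ instead. Let $\Pi(x_{1:N}\mid j)=\prod_{n\le N}\pi_n(x_n\mid x_{<n},j)$.
5. Return
$$Q_{p,c}(x_{1:N}\mid t_{1:N})=\sum_jV(j)\,\Pi(x_{1:N}\mid j),\qquad V(j)=\prod_{n\le N\text{ active}}w_{W_n+1}(j_n-\lambda(t_n)).$$

Summing first over $x_N$ and then over $j_N$ shows that $Q_{p,c}$ is a table. The *clock-driven learning system* $\Lambda(f,L)$ is the mixture (2) of these experts with weights $2^{-|p|}/(c(c+1))$.

**Lemma 2.** *$\Lambda(f,L)$ is effective and $(f,L)$-bounded.*

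**Proof:** Consider round $n$. If $L(n)\le3$, no expert has been active and the forecast is $1/2$. Otherwise let $S=f^{(L(n)-2)}(t_n+n)$. Then $S\ge2^n$ and $S\ge L(n)$, so only experts with $|p|\le S$ and $c\le S$ have been active.

Fix such an expert, a sequence $j$ with $V(j)>0$, and an active round $m\le n$. A run can produce $J_m=j_m$ only if

$$\lambda(G(m))\le j_m+W_m-1\le\lambda(t_m)+2W_m-1.$$

The definition of $\lambda$ gives $f^{(c\lambda(t))}(0)\le f^{(c)}(t)$. So on such a run $G(m)\le f^{(2cW_m)}(t_m)\le S$. Hence $\pi_m$ can be computed exactly by simulating $p$ for $S$ steps on all $2^S$ coin sequences, whether or not $p$ is total.

There are at most $L(n)^n\le2^{S^2}$ relevant sequences $j$. Evaluating (2) in exact rational arithmetic therefore takes $2^{S^{O(1)}}$ steps. Since $f$ is exponential, this is $O(f^{(2)}(S))=O(f^{(L(n))}(t_n+n))$. □

## 5 Coupled Generator-Predictor Theorem

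Put $\kappa(p,c)=|p|\ln2+\ln|p|+\ln(c(c+1))$.

**Coupled Generator-Predictor Theorem:** *Let $f$ be an exponential scale and $L$ a budget. For every generator $p$, integer $c\ge1$ and semimeasure $\nu$ there is a function $\zeta$ of the run, with values in $[0,\infty]$ and*

$$\mathbf E\,\zeta\le1,\qquad\Pr(\zeta\ge u)\le2e^{-u/2},$$

*such that the following holds. On every run, for all timestamps which are $(f,c)$-coupled to it, and for every $N$ such that the run prints at least $N$ bits, $\Lambda(f,L)$ satisfies*

$$\mathrm{Loss}_N\le-\ln\nu(X_{1:N})+\kappa(p,c)+2000\,c^2\sum_{n\le N}\frac1{L(n)^2}+\zeta.$$

**Proof:** We work with the expert $Q_{p,c}$ and proceed in two steps. First we show that an observer who sees the blurred levels $J_n$ does as well as $\nu$. Then we bound the cost of guessing these levels from the timestamps.

Let $i_N$ be the number of idle rounds among the first $N$. In the experiment of Section 4 put

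$$Y_N=2^{-i_N}\,\frac{\nu(X_{1:N})}{\Pi(X_{1:N}\mid J)}$$

if at least $N$ bits are printed, and $Y_N=0$ otherwise. The denominator is positive, because every finite history that can occur has positive probability. Also $Y_0\le1$.

Condition on the history $X_{<n}=x$ and $J_m=j_m$ for active $m<n$. If $n$ is active, the conditional probability of $J_n=j_n$ and $X_n=b$ is

$$\Pr(J_n=j_n\mid\text{history})\cdot\pi_n(b\mid x,j).$$

The second factor cancels against the denominator of $Y_n$, and the first sums to at most 1 over $j_n$. If $n$ is idle, the new factor $1/2$ in $2^{-i_n}$ cancels against $\pi_n=1/2$. In both cases

$$\mathbf E[Y_n\mid\text{history}]\le2^{-i_{n-1}}\,\frac{\nu(x0)+\nu(x1)}{\Pi(x\mid j)}\le Y_{n-1}.$$

So $(Y_N)$ is a nonnegative supermartingale. Let $Y^*=\max(1,\sup_NY_N)$. Ville's inequality [17] gives $\Pr(Y^*>y)\le1/y$ for $y\ge1$. Hence $\mathbf E\ln Y^*\le1$ and $\mathbf E\sqrt{Y^*}\le2$.

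Define $\zeta$ as the expectation of $\ln Y^*$ over the noise, with the run held fixed. Then $\mathbf E\,\zeta\le1$. Jensen's inequality gives $\mathbf E\,e^{\zeta/2}\le2$, and the tail bound follows from Markov's inequality. Note that $\zeta$ does not involve the timestamps. This completes the first step.

Now fix a run, coupled timestamps and $N$. We may assume $\nu(X_{1:N})>0$. Given the run, the blurred levels up to round $N$ have the law

$$P(j)=\prod_{n\le N\text{ active}}w_{W_n}(j_n-\lambda(G(n))).$$

Coupling implies $|\lambda(G(n))-\lambda(t_n)|\le1$. So the support of $P$ lies in that of $V$, and Lemma 1 applies to each factor. By Jensen's inequality,

$$\begin{aligned}
-\ln Q_{p,c}(X_{1:N}\mid t_{1:N})
&\le-\sum_jP(j)\ln\Pi(X_{1:N}\mid j)+\sum_jP(j)\ln\frac{P(j)}{V(j)}\\
&\le-\ln\nu(X_{1:N})+i_N\ln2+\zeta+\sum_{n\le N\text{ active}}\frac{54}{W_n^2}.
\end{aligned}$$

The rounds with $2^n<|p|$ contribute at most $\ln|p|$ to $i_N\ln2$. Any other idle round has $L(n)<4c$ and contributes $\ln2\le16c^2/L(n)^2$. An active round has $L(n)<2c(W_n+1)+2\le6cW_n$ and contributes at most $1944c^2/L(n)^2$. Together with (3) this proves the theorem. □

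For a total generator with $(f,c)$-coupled timestamps, the choice $\nu=\mu_p$ gives

$$R_N\le\kappa(p,c)+1+2000\,c^2\sum_{n\le N}L(n)^{-2}.\tag{4}$$

The choice $\nu=M$ and $L(n)=n$ shows that the loss of one effective system almost surely exceeds that of Solomonoff's predictor by a bounded amount. This holds simultaneously for all timestamps that are $(f,c)$-coupled to the run for some $c$.

The setting without clock signals is the special case $t_n=n$. Suppose that almost surely $G(n)\le f(n)$ for all large $n$. Then almost every run is $(f,c)$-coupled to these timestamps for some $c$. With $L(n)=n$ the system defines a measure $\rho$ on bit sequences, and $\mu_p(X_{1:N})/\rho(X_{1:N})$ is almost surely bounded. So $\mu_p$ is absolutely continuous with respect to $\rho$. By the theorem of Blackwell and Dubins [3], the total variation distance between their forecasts for the entire future tends to 0 almost surely. This is the probabilistic form of learning in the limit as defined in [18].

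## 6 Pause Theorem

We now show that the series in (4) is unavoidable, even for pause clocks and independent bits. The scale need not be exponential.

**Pause Theorem:** *There is an absolute constant $c_0$ with the following property. Let $f$ be a scale, $L$ a budget and $\Lambda$ an $(f,L)$-bounded learning system. Let $K_n$ be the least power of two with $K_n\ge L(n)+3$. Then there are a generator which prints infinitely many bits on every run, a recursive bit sequence $\beta$, and a recursive pause clock $D$ with $s+D(s)\le f^{(c_0)}(s)$, such that the bits $X_n$ are independent and*

$$\Pr(X_n=\beta_n)=\frac12+\frac1{8K_n},\qquad\mathbf E\,\Lambda(X_n\mid X_{<n},t_{1:n})\le\frac12+2^{-n-1}.\tag{5}$$

*Consequently, for all $N$,*

$$R_N\ge\frac1{512}\sum_{n\le N}\frac1{L(n)^2}-1.$$

The idea is to let the printed bit depend on the printing time according to the pattern $0110\,0110\ldots$, with a small bias at the latest time. The pauses cut this pattern into groups, either as $0\,|\,1100\,|\,1100\ldots$ or as $011\,|\,0011\,|\,0011\ldots$. In this way the whole bias can be moved into the first group, whichever sign it has. The slowest runs have time to simulate the predictor's forecast for the first group, and they choose the sign against it.

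**Proof:** *Step 1: the time scale.* Let $d\ge2$ be an integer and $a_0\ge16$ a power of two. Both are fixed in Step 5. Put $a_{i+1}=2^{d\lceil\log_2f(a_i)\rceil}$, so that

$$f(a_i)^d\le a_{i+1}\le(2f(a_i))^d.\tag{6}$$

Let $I_n=2(K_1+\dots+K_n)$. We define the rounds by induction on $n$. In round $n$ we write $K=K_n$, and $A_k=a_{I_n+k}$ for $1\le k\le K$. Note that $A_1\ge2^{I_n+5}$.

*Step 2: the generator.* Using fresh coins, the generator draws $k$ uniformly from $\{1,\dots,K\}$.

- If $k<K$, it draws $r$ uniformly from $\{0,1,2,3\}$. At step $2^rA_k$ it prints the bit in position $r$ of the word $0110$, counting from 0. We call this outcome $(k,r)$.
- If $k=K$, it prints at step $A_K$ a bit which equals $\beta_n$ with probability $5/8$. We call these two outcomes *final*.

The bit $\beta_n$ is defined in Step 4 and does not depend on the run. So the rounds are independent, and the first claim in (5) holds.

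*Step 3: the groups.* Let $r_0=1$ if $\beta_n=0$, and $r_0=3$ if $\beta_n=1$. Divide the outcomes into $K$ groups, which are consecutive in time.

- Group 1 consists of the outcomes $(1,r)$ with $r<r_0$.
- For $1<k<K$, group $k$ consists of the $(k-1,r)$ with $r\ge r_0$ and the $(k,r)$ with $r<r_0$.
- Group $K$ consists of the $(K-1,r)$ with $r\ge r_0$ and the final outcomes.

The *imbalance* of a set of outcomes is the probability of those which print 1 minus the probability of those which print 0. Let $\sigma=2\beta_n-1$. For fixed $k<K$, the outcomes with $r<r_0$ have imbalance $\sigma/(4K)$, and those with $r\ge r_0$ have imbalance $-\sigma/(4K)$. The final outcomes have imbalance $\sigma/(4K)$. So group 1 has imbalance $\sigma/(4K)$, and every other group has imbalance 0.

Each group will receive an integer offset $D_{n,k}\in[A_k^2,2A_k^2)$. We let $D(s)$ be the offset of the last group, of any round, whose earliest printing time is at most $s$. If there is none, $D(s)=0$. The offsets increase, so $D$ is a pause clock.

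If $D(s)=D_{n,k}$, then $s\ge A_{k-1}$ when $k>1$, and $s\ge A_1$ when $k=1$. In both cases $A_k\le(2f(s))^d\le f(s)^{2d}$ by (6). Therefore

$$s+D(s)\le f(s)^{4d+2}\le f^{(c_0)}(s)$$

as soon as $2^{c_0-1}\ge4d+2$.

*Step 4: the bias and the offsets.* The joint law of $X_{<n}$ and $t_{<n}$ is fixed by the earlier rounds, and all earlier timestamps are at most $A_1^2$. For $t\ge A_1^2$ put

$$y(t)=\mathbf E\,\Lambda\big(1\mid X_{<n},(t_{<n},t)\big)-\tfrac12\ \in\ [-\tfrac12,\tfrac12].$$

Let $\bar y_k$ be the average of $y$ over the integers in $[A_k^2,2A_k^2)$. Choose $\beta_n=0$ if $\bar y_1\ge0$, and $\beta_n=1$ otherwise. Then $\sigma\bar y_1\le0$, and the groups are now determined.

For an outcome $o$, let $s_o$ be its printing time and $b_o$ its bit. Put

$$C_k(\delta)=\sum_{o\in\text{group }k}\Pr(o)\,(2b_o-1)\,y(s_o+\delta).$$

Let $D_{n,k}$ be the least minimizer of $C_k$ in $[A_k^2,2A_k^2)$. Since round $n$ is independent of the earlier rounds,

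$$\mathbf E\,\Lambda(X_n\mid X_{<n},t_{1:n})=\frac12+\sum_kC_k(D_{n,k}).$$

In group $k$ we have $s_o\le8A_k$. Shifting an interval of length $A_k^2$ by $s_o$ replaces $s_o$ of its points. So the average of $y(s_o+\delta)$ over $\delta\in[A_k^2,2A_k^2)$ differs from $\bar y_k$ by at most $8/A_k$. A minimum is at most the average, and hence

$$C_k(D_{n,k})\le(\text{imbalance of group }k)\cdot\bar y_k+\Pr(\text{group }k)\cdot\frac8{A_1}.$$

By Step 3 the sum of these bounds is $\sigma\bar y_1/(4K)+8/A_1\le2^{-n-1}$. This proves the second claim in (5). All choices were effective, so $\beta$ and $D$ are recursive.

*Step 5: the generator can keep its schedule.* The machine first writes down $a_0$. In round $n$ it computes $K$, tosses its coins, and computes the numbers $a_i$ up to $A_k$, where $k$ is the index it has drawn. If $k=K$, it also computes $\beta_n$. It then waits and prints. After printing, it computes and stores all data of the round, including $\beta_n$ and the offsets. The constants in the following $O$-terms may depend on $\Lambda,f,L,d$, but not on $n$ or $a_0$.

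The earlier rounds have at most $\prod_{m<n}4K_m\le2^{I_n}\le A_1$ joint outcomes. To find $\bar y_k$, and $D_{n,k}$ once $\beta_n$ is known, it suffices to evaluate $\Lambda$ on each of them for all $t\in[A_k^2,3A_k^2)$. Put $B_k=f^{(L(n)+2)}(A_k)$. There are at most $B_k$ evaluations. Each takes $O(B_k)$ steps, because $t+n\le A_k^3\le f^{(2)}(A_k)$.

Including bookkeeping and exact rational arithmetic, the cost is thus $O(B_k^e)$ for an absolute integer $e\ge1$. Fix $d=2e$. This also makes $c_0$ absolute. By (6) and $L(n)+3\le K$,

$$B_k^d\le a_{I_n+k+L(n)+2}\le a_{I_n+k+K-1}.$$

So $\beta_n$ is found in $O(\sqrt{A_K})$ steps. Since $I_n+2K\le I_{n+1}$, all work after printing takes $O(\sqrt{a_{I_{n+1}}})$ steps.

By induction, round $n$ begins at a step which is $O(a_{I_n})=O(\sqrt{A_1})$. Computing $K$ and the numbers up to $A_k$ takes $O(\sqrt{A_k})$ steps, by (6) and the assumptions on $f$ and $L$. So whichever $k$ was drawn, the bit and its printing time are ready at step $O(\sqrt{A_k})$. For large $a_0$ this is before step $A_k/4$.

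Finally, all printing times are powers of two. A multitape machine can run, in parallel on extra tapes, a timer which signals the steps that are powers of two. By counting these signals it prints at exactly the prescribed step.

*Step 6: the regret.* By (5) and Jensen's inequality, the expected loss in round $n$ is at least $\ln2-2^{-n}$. A bit which takes one value with probability $\frac12+\epsilon$ has entropy at most $\ln2-2\epsilon^2$. Since $K_n\le4L(n)$, round $n$ contributes at least

$$\frac1{32K_n^2}-2^{-n}\ge\frac1{512\,L(n)^2}-2^{-n}$$

to the regret. Summing over $n$ finishes the proof. □

The theorem does not conflict with Proposition 1(a), although $D$ is recursive. A paused generator need not be a generator with an exact clock, because computing the position and length of a pause can take much longer than the pause lasts.

Combining the pause theorem with (4) gives the exact thresholds.

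**Corollary 1.** *Let $f$ be an exponential scale, $L$ a budget and $c\ge c_0$. Consider all total generators with all $(f,c)$-coupled timestamps.*

*(a) Some $(f,L)$-bounded system has $\sup_NR_N<\infty$ in each of these cases if and only if $\sum_nL(n)^{-2}<\infty$.*

*(b) Some $(f,L)$-bounded system has $\limsup_NR_N/N\le0$ in each of these cases if and only if $L$ is unbounded.*

For example, with $L(n)=\lceil\sqrt n\rceil$ the optimal regret is logarithmic in $N$, and with $L(n)=\lceil n^{2/3}\rceil$ it is bounded.

The pause theorem also applies to $f(s)=s^2+2$ with constant $L$. So every system running in time polynomial in $t_n+n$ has linear regret for some generator, under pauses bounded by one fixed polynomial. This needs no complexity assumption.

## 7 Learnability and Bounds on the Pauses

Every effective learning system is $(f,1)$-bounded for some scale $f$: apply (1) to its maximal running time on the finitely many inputs with $t_n+n\le s$. In this case $K_n=4$. The pause theorem then gives bits with $\Pr(X_n=\beta_n)=17/32$ and regret at least $N/512-1$.

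A promise that the clock is very generous does not help. Let $h$ be strictly increasing and recursive, and apply the theorem to the system which passes the timestamps $h(t_n)$ to $\Lambda$. This yields a recursive pause clock with $t_n\ge h(G(n))$ under which $\Lambda$ has linear regret. What matters is an upper bound on the pauses.

**Characterization Theorem:** *For an arbitrary nondecreasing $g:\mathbf N\to\mathbf N$ the following are equivalent. The pause clocks in (ii) and (iii) need not be recursive.*

*(i) $g$ is bounded by a recursive function.*

*(ii) Some effective learning system has $\sup_NR_N<\infty$ for every total generator and every pause clock $D\le g$.*

*(iii) Some effective learning system has $\limsup_NR_N/N\le0$ for every total generator and every pause clock $D\le g$.*

**Proof:** If (i) holds, choose an exponential scale with $f(s)\ge s+g(s)$. Every pause clock $D\le g$ gives $(f,1)$-coupled timestamps, so (4) with $L(n)=n$ yields (ii). Clearly (ii) implies (iii).

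Now suppose that (i) fails, and let $\Lambda$ be effective. We modify the proof of the pause theorem for $L=1$. The generator cannot know where $g$ is large enough to allow the pauses, so it tries all possible histories of pauses in turn.

Divide the rounds into epochs, with epoch $i\ge1$ ending at round $i!$. Write $i=2^u v$ with $v$ odd. The *label* $F_i$ is the set of positions, counted from 1, of the ones in the binary expansion of $u$. Then $F_i\subseteq\{1,\dots,i-1\}$. Every finite set of positive integers is the label of infinitely many epochs, and these epochs form a recursive set.

For a set $F$ of epochs, define the pause clock $D_F$ as in Step 3, but using only the groups which belong to epochs in $F$. In a round of epoch $i$, define $y$ from the earlier timestamps under $D_{F_i\cup\{i\}}$. Everything else is unchanged. The earlier timestamps obey the same upper bound as before, and the labels are computable in time polynomial in $n$, so Step 5 remains valid.

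We obtain one generator with the following property. If $i\in F$ and $F\cap\{1,\dots,i-1\}=F_i$, then (5) holds under $D_F$ in every round of epoch $i$.

Let $\tau_i$ be the earliest possible printing time in epoch $i$, and $\Delta_i$ its largest offset. Both are recursive in $i$. Every finite set is the label of some epoch with $g(\tau_i)\ge\Delta_i$. Otherwise we could bound $g(s)$ recursively by $\Delta_i$, for the first epoch with this label and $\tau_i\ge s$.

Hence we can choose $i_1<i_2<\cdots$ with

$$F_{i_m}=\{i_1,\dots,i_{m-1}\}\qquad\text{and}\qquad g(\tau_{i_m})\ge\Delta_{i_m}.$$

Let $F=\{i_1,i_2,\dots\}$. Since $g$ is nondecreasing, $D_F\le g$. Every round contributes at least $-\ln2$ to the regret. So for $i\in F$ and $N=i!$,

$$R_N\ge\frac{N(1-1/i)}{512}-\frac Ni\ln2-1.$$

Thus $\limsup_NR_N/N\ge1/512$, and (iii) fails. □

## 8 Learnability and Provability

Let $\Sigma$ be a sound, recursively axiomatized theory which contains $I\Sigma_1$, such as $RCA_0$ or Peano Arithmetic. We use two standard facts [8]. First, the provably total functions of $\Sigma$ are closed under composition and primitive recursion, and include the running times of the programs that $\Sigma$ proves total. Second, the provably total functions of the weaker theory $EA=I\Delta_0+\exp$ are the elementary functions.

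Say that a learning system *tolerates* $g$ if it has $\sup_NR_N<\infty$ for every total generator and all timestamps with $G(n)\le g(t_n)$ and $t_n\le g(G(n))$.

**Corollary 2.**

*(a) Every provably total function of $\Sigma$ is tolerated by a learning system which is provably total in $\Sigma$. One effective system $\Lambda_\Sigma$ tolerates all of them.*

*(b) Every learning system which is provably total in $\Sigma$ has linear regret for some total generator, under a pause clock bounded by a provably total function of $\Sigma$.*

*(c) The first statement of (a) is false for $EA$.*

**Proof:** (a) If $g$ is provably total, so is the scale $f$ from (1). For $L(n)=n$, the system $\Lambda(f,L)$ tolerates $g$ by (4). Its time bound is primitive recursive in $f$, so it has a provably total program.

For $\Lambda_\Sigma$, enumerate the provably total functions $g_0,g_1,\dots$ and apply the same construction to $\max_{i\le s}g_i(s)$, a version of the guard function of [18]. Each $g_i$ is bounded by the resulting scale from $i$ onwards, and hence everywhere by one of its iterates.

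(b) The scale $f$ constructed at the start of Section 7 is provably total, and so is $f^{(c_0)}$. Apply the pause theorem.

(c) Let $f(s)=2^{s+1}$. Every elementary learning system is $(f,L)$-bounded for a constant $L$. By the pause theorem it does not tolerate the elementary function $f^{(c_0)}$. □

By Proposition 1, elementary systems suffice for deterministic generators with arbitrary pauses, and for probabilistic generators with an exact clock. When coin tosses and pauses occur together, the hierarchy of theories matters again. If a sound, recursively axiomatized extension $\Sigma'$ of $\Sigma$ proves $\Lambda_\Sigma$ total, then there is a paused generator on which $\Lambda_\Sigma$ has linear regret and $\Lambda_{\Sigma'}$ has bounded regret.

## 9 Conclusion

Timing information makes Solomonoff induction effective for probabilistic generators, and it may be imprecise or adversarial. A known recursive coupling of the two time scales suffices. An upper bound on the time of the observed run does not, although it suffices for deterministic generators. For exponential scales, the cost of the coupling is governed by the series $\sum_nL(n)^{-2}$. The predictor has to iterate the drift bound unboundedly often, which is the operation leading from one level of the fast-growing hierarchy to the next.

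Two questions remain open. The first is the best factor in Proposition 1(b), which we have only shown to be greater than 1 and at most 2. The second concerns polynomial scales. There we have only the lower bound, since our predictor sums over all coin sequences. A matching predictor would have to combine the blurring of Section 4 with methods of efficient induction [7, 10], presumably under complexity assumptions.
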